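\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{problem}{Random Affine Inverse Eigenvalue Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Her}{\mathbb{H}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\eig}{\mathcal{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random Inverse Eigenvalue Problems: The Sharp Hermitian Threshold\\ and the Second Semidefinite Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of recovering an $n\times n$ matrix from its spectrum and a random affine space of dimension $d$ that contains it. Let $\kappa$ be the codimension of the set of matrices with this spectrum, so that $\kappa=n$ for distinct eigenvalues. The solution is almost surely unique if $d<\kappa$ and not unique if $d>\kappa$. The known convex method recovers a matrix with distinct eigenvalues only up to $d\approx\log n$. We prove that for Hermitian matrices with any spectrum, and any fixed $\epsilon>0$, a randomized algorithm approximates the solution with high probability in polynomially many arithmetic operations whenever $d\le(1-\epsilon)\kappa$. The same holds for real symmetric matrices if $\kappa/n$ is large in terms of $\epsilon$. For real symmetric matrices we also prove that the strengthened second semidefinite relaxation of Candogan, Soh and Chandrasekaran is exact for $d\le d_0=cn/(\chi\log n)^6$, except with probability $O(e^{-d_0/2})$. Here $\chi$ measures the crowding of the spectrum, and it equals one for equally spaced eigenvalues.
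\end{abstract}

\section{Introduction}

In an affine inverse eigenvalue problem (IEP), the parameters of an affine family of matrices are to be determined from a spectrum. Such problems occur whenever a linear model is fitted to observed frequencies or energy levels \cite{CG}. The standard algorithms are Newton and least-squares iterations \cite{FNO,CC,BWB}, whose guarantees are local or concern stationary points. Candogan, Soh and Chandrasekaran \cite{CSC} proposed semidefinite relaxations $\mathcal R_1\supseteq\mathcal R_2\supseteq\mathcal R_2^+$ and asked when such relaxations are exact. They analyzed the first one in the real symmetric case of the following model.

Let $\M$ be the space $\Sym^n$ of real symmetric matrices or the space $\Her^n$ of Hermitian matrices, and let $N$ be its real dimension. We use the inner product $\ip XY=\Tr(XY)$ and write $|\cdot|$ for Euclidean norms. Standard Gaussian elements of $\M$ are defined with respect to this inner product.

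\begin{problem}
Fix $X^\star\in\M$ with spectrum $\Lambda=\{(\lambda_i,m_i)\}_{i=1}^q$, where the $\lambda_i$ are distinct and $m_i$ is the multiplicity of $\lambda_i$. Draw independent standard Gaussian $C_1,\dots,C_\ell\in\M$ with $\ell\le N$. Given $\Lambda$ and the equations of
\[
\eig=\{X\in\M:\ \ip{C_i}{X}=\ip{C_i}{X^\star},\ i=1,\dots,\ell\},
\]
find $X^\star$.
\end{problem}

The number of free parameters is $d=N-\ell$. The matrices with spectrum $\Lambda$ form a manifold $\Orb$ of codimension
\[
\kappa=\sum_i m_i^2\quad\text{in }\Her^n,\qquad\qquad \kappa=\sum_i\binom{m_i+1}{2}\quad\text{in }\Sym^n.
\]
In both cases $\kappa\ge n$, with equality for distinct eigenvalues. The data determine $X^\star$ if $d<\kappa$ and do not if $d>\kappa$ (Proposition~\ref{ident}). For distinct eigenvalues, $\mathcal R_1$ succeeds only up to $d\approx\log n$ \cite{CSC,ALMT}. Our first result closes this exponential gap for Hermitian matrices.

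\begin{theorem}\label{main}
For every $\epsilon\in(0,\frac12)$ there are constants $C,c>0$ and a randomized algorithm with the following property. Suppose that $X^\star\in\Her^n$, or that $X^\star\in\Sym^n$ and $\kappa\ge2^{20}\epsilon^{-4}n$. Suppose also that
\[
d\le(1-\epsilon)\kappa .
\]
Given $\delta\in(0,1)$, the algorithm performs at most $Cn^6\log(2/\delta)$ operations. With probability at least $1-C\log(2/\delta)e^{-c\kappa}$, it returns $\hat X$ with $|\hat X-X^\star|\le\delta|X^\star|$.
\end{theorem}

We count real arithmetic operations and samples from standard distributions, and we charge $O(m^3)$ for an $m\times m$ eigendecomposition. Nothing is assumed about the gaps between eigenvalues, and no initial guess is required. The constant $C$ grows rapidly as $\epsilon\to0$, but the exponent of $n$ does not.

Our second result concerns the relaxations of \cite{CSC} themselves. Let $X^\star$ be nonscalar, with eigenvalues $x_1,\dots,x_n$ listed with multiplicity, and let $s$ be the standard deviation of this list. The \emph{crowding} of the spectrum is
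\[
\chi=\frac1n\,\#\{(a,b):\ |x_a-x_b|\le s/n\}\in[1,n].
\]

\begin{theorem}\label{sdp}
There are absolute constants $C,c>0$ with the following property. Let $X^\star\in\Sym^n$ be nonscalar, and suppose that
\[
d\le d_0:=\frac{c\,n}{(\chi\log n)^6}.
\]
With probability at least $1-Ce^{-d_0/2}$, the only element of $\mathcal R_2^+(\Lambda,\eig)$ is the tuple of spectral projections of $X^\star$.
\end{theorem}

Thus, for distinct eigenvalues with polylogarithmic crowding, passing from $\mathcal R_1$ to $\mathcal R_2^+$ raises the number of recoverable parameters from $\log n$ to within logarithmic factors of $n$. Theorems~\ref{main} and \ref{sdp} are proved in Sections~\ref{secA} and \ref{secB}, respectively.

\paragraph{Connection to matrix sensing}
Thresholds for convex recovery from Gaussian equations are well understood \cite{CRPW,ALMT}. Approximate message passing \cite{DMM,BMN} with a nonconvex denoiser can do better. Romanov and Gavish \cite{RG} observed numerically that it nearly reaches the dimension count for low-rank matrices. Maillard et al.\ \cite{MTMKZ} found no algorithmic gap in the parameter ranges that they examined for Wishart matrices, and Xu et al.\ \cite{XMZK} established the limiting Bayes error for a class of rotationally invariant priors. These works locate $\ell$ to within $o(n^2)$. For distinct eigenvalues, the whole range $0\le d\le n$ lies below that resolution. Our algorithm borrows the Onsager correction from message passing, and its analysis uses the conditioning method of \cite{Bol,BM}. The new ingredients are a convexity property of Dyson Brownian motion and a restart scheme that works through arbitrarily many scales of the spectrum.

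\section{Recovery up to the Identifiability Threshold}\label{secA}

We assume throughout that $X^\star$ is nonscalar, since otherwise $\Lambda$ determines it.

\subsection{Preliminaries}

We have $\eig=X^\star+L$, where $L$ is a uniformly random subspace of dimension $d$.

\begin{proposition}\label{ident}
Almost surely, $\eig\cap\Orb=\{X^\star\}$ if $d<\kappa$, and $\eig\cap\Orb$ contains a manifold of dimension $d-\kappa$ through $X^\star$ if $d>\kappa$.
\end{proposition}

\begin{proof}
The case $d=0$ is trivial. For $d\ge1$, the pairs $(X,L)$ with $X\in\Orb\setminus\{X^\star\}$ and $X-X^\star\in L$ form a manifold of dimension $N-\kappa+(d-1)(N-d)$. If $d<\kappa$, this is less than the dimension $d(N-d)$ of the Grassmannian. If $d>\kappa$, then $L$ and the tangent space of $\Orb$ at $X^\star$ almost surely span $\M$, and the implicit function theorem applies.
\end{proof}

A \emph{Gaussian matrix} has independent standard normal entries in orthonormal bases. We use four standard facts; see \cite{DS,Gor} for the first three.
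\begin{itemize}
\item[(G1)] A $1$-Lipschitz function of a standard Gaussian vector has variance at most one. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
\item[(G2)] An $m\times p$ Gaussian matrix $\Gamma$ satisfies $\big||\Gamma w|-\sqrt m\big|\le\sqrt p+t$ for all unit vectors $w$, with probability at least $1-2e^{-t^2/2}$.
\item[(G3)] It satisfies $\|\Gamma w\|_1\ge\sqrt m\,(\sqrt{2m/\pi}-\sqrt p-t)$ for all unit vectors $w$, with probability at least $1-e^{-t^2/2}$.
\item[(G4)] Let $\zeta$ be a standard Gaussian vector independent of $\omega$, and let $|b(\omega)|^2\le t$. For every measurable set $\mathcal A$,
\[
\mathbb P\{(\omega,\zeta+b(\omega))\in\mathcal A\}\le e^{t/2}\,\mathbb P\{(\omega,\zeta)\in\mathcal A\}^{1/2}.
\]
\end{itemize}
The last fact follows from the Cauchy--Schwarz inequality, because the likelihood ratio has second moment at most $e^t$.

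\subsection{The Mean Distance to the Orbit}

Let $\lambda(X)$ be the vector of eigenvalues of $X$ in decreasing order, and put $\lambda^\star=\lambda(X^\star)$. By the Hoffman--Wielandt inequality,
\[
F(X):=\mathrm{dist}(X,\Orb)=|\lambda(X)-\lambda^\star|.
\]
This function is $1$-Lipschitz. At almost every $X=U\,\mathrm{diag}(\lambda(X))\,U^*$, its gradient is the unit vector $U\,\mathrm{diag}(\lambda(X)-\lambda^\star)\,U^*/F(X)$. For a standard Gaussian $W\in\M$, define
\[
\psi(r)=\big(\E\,F(X^\star+rW)^2\big)^{1/2}.
\]
We use the subscripts $\Her$ and $\Sym$ to compare the two settings for the same spectrum.

If $\Orb$ were convex, $\psi(r)/r$ would be nondecreasing. The next result shows that Hermitian orbits have this property too. Its proof uses the classical description of Dyson Brownian motion through the harmonic Vandermonde polynomial \cite{Dys,Gra}. For other perturbation bounds obtained from this process, see \cite{MV}.

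\begin{proposition}\label{growth}
For every spectrum, the function $t\mapsto\psi_\Her(\sqrt t)^2$ is convex, and
\begin{align}
\psi_\Her(r')-\psi_\Her(r)&\ge\sqrt{\kappa_\Her}\,(r'-r) &&(0<r<r'),\label{gH}\\
|\psi_\Sym(r)-\psi_\Her(r/\sqrt2)|&\le0.3\sqrt n\,r &&(r>0).\label{gS}
\end{align}
\end{proposition}

\begin{proof}
By invariance we may take $X^\star=\mathrm{diag}(\lambda^\star)$. Then $\psi(r)$ is $2$-Lipschitz in $\lambda^\star$, so it suffices to prove convexity and \eqref{gS} when $\lambda^\star$ has distinct entries. Let $V(\mu)=\prod_{i<j}(\mu_i-\mu_j)$. The eigenvalues $\mu(t)$ of standard Brownian motion in $\Her^n$ started at $X^\star$ satisfy the first equation below. The eigenvalues $\tilde\mu(t)$ of its analog in $\Sym^n$, observed at time $2t$, satisfy the second:
\[
d\mu=dB+\nabla\log V(\mu)\,dt,\qquad d\tilde\mu=\sqrt2\,dB+\nabla\log V(\tilde\mu)\,dt.
\]
Here $B$ is a standard Brownian motion in $\R^n$. Both equations have unique strong solutions, and their coordinates never collide \cite[Section 4.3.1]{AGZ}.

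Consider the function
\[
u(\mu)=\ip{\lambda^\star}{\nabla\log V(\mu)}=\sum_{i<j}\frac{\lambda^\star_i-\lambda^\star_j}{\mu_i-\mu_j}\ge0 .
\]
The polynomial $V$ is harmonic, because its Laplacian is antisymmetric and has lower degree. Its directional derivative $uV$ is therefore harmonic as well. Hence
\[
\tfrac12\nabla^2u+\ip{\nabla\log V}{\nabla u}=\frac{\nabla^2(uV)-u\nabla^2V}{2V}=0,
\]
where $\nabla^2$ denotes the Laplacian. So $u(\mu(t))$ is a nonnegative local martingale, and its expectation is nonincreasing. Since $\E|\mu(t)|^2=|\lambda^\star|^2+n^2t$, we obtain
\[
\psi_\Her(\sqrt t)^2=\E|\mu(t)-\lambda^\star|^2=n^2t-2\int_0^t\E\,u(\mu(s))\,ds,
\]
which is convex.

Next, drive both equations by the same $B$. As $\log V$ is concave on the set of decreasing vectors, the drift of $|\tilde\mu-\mu|^2$ is at most $(\sqrt2-1)^2n$. Localization and Fatou's lemma give $\E|\tilde\mu(t)-\mu(t)|^2\le(\sqrt2-1)^2nt$. Taking $t=r^2/2$ proves \eqref{gS}.

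Finally, let $\lambda^\star$ be arbitrary. Convexity and $\psi_\Her(0)=0$ imply that $\psi_\Her(r)/r$ is nondecreasing. By first-order perturbation theory, as $r\to0$ the ratio $F(X^\star+rW)^2/r^2$ tends to the sum of the squared norms of the diagonal blocks of $W$ of sizes $m_1,\dots,m_q$. The ratio is dominated by $|W|^2$. Thus $\psi_\Her(r)/r\to\sqrt{\kappa_\Her}$, and \eqref{gH} follows.
\end{proof}

The rest of this section converts growth of $\psi$ into an algorithm.

\begin{proposition}\label{alg}
Fix $\epsilon\in(0,\frac12)$ and $\gamma>0$. Suppose that we know a number $\Theta>0$ such that $k:=\Theta^2$ lies in $[\sqrt n,N]$ and
\begin{equation}\label{hyp}
\psi\big(r\sqrt{1+g^2}\big)-\psi(r)\ge\tfrac12\Theta g^2r\qquad\text{for all }r>0\text{ and }g\in[\gamma/\sqrt2,\,2\gamma].
\end{equation}
If $d\le(1-\epsilon)k$, then the conclusion of Theorem~\ref{main} holds with $k$ in place of $\kappa$, and with constants depending only on $\epsilon$ and $\gamma$.
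\end{proposition}

The order in which constants are chosen matters. We put $\theta=\epsilon/100$. The positive constants $c,c_0,c_1$ below depend only on $\epsilon$ and $\gamma$. In particular they do not depend on the parameters $\eta$ and $T$ of the algorithm, which are fixed afterwards. We assume that $n$ is large in terms of all these quantities. For bounded $n$, the probability bound is vacuous once $C$ is large.

\subsection{Finding a Descent Direction}

A \emph{probe} at $Y\in\M$ with scale $\tau>0$ draws standard Gaussian $W',W''\in\M$ and numbers $s_1,\dots,s_N$ with density $2s/\gamma^2$ on $[0,\gamma]$, all independently. It returns
\[
v=\frac1N\sum_{i=1}^N\nabla F(Y+\theta\tau W''+s_i\tau W'),
\]
so that $|v|\le1$. If $Y-X^\star$ is Gaussian, then $v$ is correlated with it.

\begin{proposition}\label{probe}
Assume \eqref{hyp}. Let $\Gamma:\R^j\to\M$ be a Gaussian matrix, and fix $w\in\R^j$ with $\tau/2\le|w|\le\tau$. Let $v$ be the result of a probe at $X^\star+\Gamma w$ with scale $\tau$. If $n$ is large in terms of $j,\epsilon,\gamma$, then with probability at least $1-e^{-c_0k}$,
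\begin{equation}\label{good}
\Gamma^{\mathsf T}v=\sigma\frac{w}{|w|}+\xi,\qquad\text{where }\ \sigma\ge(1-3\theta)\Theta,\quad\xi\perp w,\quad|\xi|\le\theta\Theta .
\end{equation}
\end{proposition}

\begin{proof}
Each probabilistic estimate in this proof fails with probability at most $e^{-ck}$. The restriction of $\Gamma$ to $w^\perp$ is independent of $v$, which gives the bound on $\xi$.

Put $W_0=\Gamma w/|w|$, $r^2=|w|^2+\theta^2\tau^2$ and $W=(|w|W_0+\theta\tau W'')/r$. Then
\[
W_0=\frac{|w|}{r}W+\frac{\theta\tau}{r}W_1,
\]
where $W_1$ is standard Gaussian and independent of $v$. We have $|w|/r\ge1-\theta$ and $|\ip{W_1}{v}|\le\theta\Theta$. Since $\sigma=\ip{W_0}{v}$, it suffices to show that $\ip Wv\ge(1-\theta)\Theta$.

Let $g=\gamma\tau/r\in[\gamma/\sqrt2,2\gamma]$ and $Y_t=X^\star+r(W+tW')$. Given $W$ and $W'$, the quantity $\ip Wv$ is an average of $N$ independent terms bounded by $|W|$. Their mean is
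\begin{equation}\label{mean}
\frac2{g^2}\int_0^g\ip{\nabla F(Y_t)}{tW}\,dt
=\frac2{g^2}\,\frac{F(Y_g)-F(Y_0)}{r}+\frac2{g^2}\int_0^g\ip{\nabla F(Y_t)}{tW-W'}\,dt .
\end{equation}
We have $|W|\le2\sqrt N$, so by Hoeffding's inequality $\ip Wv$ is within $\theta\Theta/3$ of this mean.

By (G1), the first term on the right of \eqref{mean} is within $\theta\Theta/3$ of
\[
\frac{2}{g^2r}\Big(\psi\big(r\sqrt{1+g^2}\big)-\psi(r)\Big),
\]
which is at least $\Theta$ by \eqref{hyp}. For the second term we use the rotation argument of Maurey and Pisier \cite{Pis}. For each $t$, the vector $tW-W'$ is independent of $W+tW'$, so the integrand is centered normal with variance $1+t^2$. By Jensen's inequality, the integral is subgaussian with variance parameter $g^2(1+g^2)$. The second term is therefore at most $\theta\Theta/3$ in absolute value.
\end{proof}

\subsection{The Algorithm}

\paragraph{Preparation}
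Let $p=\lfloor(1-\epsilon/2)k\rfloor$, so that $\sqrt p\le(1-\epsilon/4)\Theta$. The first $N-p$ equations define an affine space $X^\star+L'$ of dimension $p$. The other $p-d\ge\epsilon k/2-1$ equations are reserved for validation.

Draw a uniformly random orthonormal basis $Q$ of $L'$ and an independent $N\times p$ Gaussian matrix $\Xi$, and set $G=Q(\Xi^{\mathsf T}\Xi)^{1/2}$. By the polar decomposition, $G:\R^p\to\M$ is a Gaussian matrix with range $L'$. It is independent of the reserved equations. By (G2), with probability at least $1-e^{-ck}$,
\begin{equation}\label{sing}
\tfrac\epsilon8\sqrt N\,|w|\le|Gw|\le3\sqrt N\,|w|\qquad\text{for all }w\in\R^p .
\end{equation}
Let $A_0$ be the element of $X^\star+L'$ of least norm. Write $A(x)=A_0+Gx$, and define $x^\star$ by $A(x^\star)=X^\star$. Under \eqref{sing} we have $|x^\star|\le8|\lambda^\star|/(\epsilon\sqrt N)$.

\paragraph{One round}
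A round receives $\hat x\in\R^p$ and $\rho>0$. Its purpose is to improve the bound $|\hat x-x^\star|\le\eta\rho$ by a factor of two, where $\eta\in(0,1)$ is a small constant. Put
\[
\rho_0=\frac{\epsilon\eta\rho}{200},\qquad T=\Big\lceil\frac8\epsilon\log\frac{200}{\epsilon\eta}\Big\rceil,\qquad\beta=\frac{\theta\sqrt{c_0}}4 .
\]
Draw a standard Gaussian $\zeta\in\R^p$ and start from $x_1=\hat x+\rho\zeta/(2\sqrt p)$. At each step $j=1,\dots,T$, branch over all choices of the following three objects:
\begin{itemize}
\item a scale $\tau\ge\rho_0$ of the form $2^{-i}\rho$, with $i\ge0$ an integer;
\item a correction $b\in U_{j-1}:=\mathrm{span}(f_1,\dots,f_{j-1})$, whose coordinates lie in a fixed minimal $\beta\Theta\rho_0$-net of the ball of radius $\Theta\rho$ in $\R^{j-1}$;
\item a step size $\alpha\ge\rho_0/(8\sqrt N)$ of the form $(1-\theta)^i\,2\rho/\Theta$, with $i\ge0$ an integer.
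\end{itemize}
Let $v_j$ be the result of a probe at $A(x_j)-b$ with scale $\tau$. The randomness of the probe is fresh at each step and is shared by all branches. Choose a unit vector $f_j\perp U_{j-1}$ such that $v_j\in U_j$, using a fixed rule, and set
\[
x_{j+1}=x_j-\alpha\,G^{\mathsf T}v_j .
\]
Among all points $x$ in the resulting tree, the round returns one for which $A(x)$ has the least sum of squared residuals in the reserved equations.

The correction $b$ plays the role of the Onsager term. We enumerate it, rather than estimate it, so that errors do not accumulate from step to step.

The tree has $O(\log^Tn)=O(n)$ nodes, and each node costs $O(n^5)$ operations. Thus each round, like the preparation, costs $O(n^6)$. The algorithm starts with $\hat x=0$ and $\rho=8|\lambda^\star|/(\eta\epsilon\sqrt N)$. It performs $\lceil\log_2(24/(\epsilon\delta))\rceil$ rounds, halving $\rho$ after each one, and returns $A(\hat x)$.

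\subsection{Analysis}

Call a round \emph{ideal} if it is run with $\hat x=x^\star$. In an ideal round the initial error is independent of the equations. We first show that an ideal round fails with exponentially small probability, at a rate that does not depend on $\eta$. Then we use (G4) to pass to actual rounds.

Consider an ideal round and fix a branch, that is, a sequence of indices for the choices above. Write $w_j=x_j-x^\star$, so that $A(x_j)=X^\star+Gw_j$. Let $e_1=w_1/|w_1|$ and $S_j=\mathrm{span}(e_1,\dots,e_j)$. Using a fixed rule, choose a unit vector $e_{j+1}\perp S_j$ such that $G^{\mathsf T}f_j\in S_{j+1}$. Then $w_j\in S_j$ for every $j$. We identify $S_j$ with $\R^j$ through this basis.

\begin{proposition}\label{cond}
On an enlarged probability space there are independent standard Gaussian $g_1,\dots,g_T\in\M$ with the following properties. The matrix $\Gamma_j:S_j\to\M$ given by $\Gamma_je_i=g_i$ is determined before the choices and the probe of step $j$. With probability at least $1-e^{-ck}$, for all $j\le T$, the operator norm of $\Gamma_j$ is at most $2\sqrt N$ and
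\begin{align}
Gw-\Gamma_jw\in U_{j-1},\qquad|Gw-\Gamma_jw|&\le(\sqrt p+\theta\Theta)|w| &&(w\in S_j),\label{c1}\\
|G^{\mathsf T}v-\Gamma_j^{\mathsf T}v|&\le(\sqrt p+\theta\Theta)|v| &&(v\in U_j).\label{c2}
\end{align}
\end{proposition}

\begin{proof}
The errors $w_j$ and the probes depend on $G$ only through the successive queries $Ge_1,\ G^{\mathsf T}f_1,\ Ge_2,\ G^{\mathsf T}f_2,\dots$. Each query vector is a function of the earlier answers and of independent randomness. By induction, conditionally on the answers so far, the compression of $G$ to the orthogonal complements of the queried vectors is still a Gaussian matrix.

Let $g_j'\in\M$ and $h_j'\in\R^p$ be auxiliary independent standard Gaussian vectors, the same for all branches. Writing $P$ for orthogonal projections, set
\[
g_j=P_{U_{j-1}^\perp}Ge_j+P_{U_{j-1}}g_j',\qquad h_j=P_{S_j^\perp}G^{\mathsf T}f_j+P_{S_j}h_j' .
\]
Each of $g_1,h_1,g_2,h_2,\dots$ is standard Gaussian conditionally on the past, so these vectors are independent. Put $D_{il}=\ip{f_i}{g_l'}$ for $i<l$, and $D_{il}=\ip{h_i'}{e_l}$ for $i\ge l$. The algorithm does not use the auxiliary vectors, so $D$ is a $T\times T$ Gaussian matrix. Checking the cases $i<l$ and $i\ge l$ separately gives
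\[
\ip{f_i}{Ge_l}=\ip{f_i}{g_l}+\ip{h_i}{e_l}-D_{il}.
\]
Moreover, $Ge_l-g_l\in U_{l-1}$ and $G^{\mathsf T}f_i-h_i\in S_i$. It follows that for $w\in S_j$ and $v\in U_j$,
\begin{align*}
Gw-\Gamma_jw&=\sum_{i<j}\Big(\ip{h_i}{w}-\sum_{l\le j}D_{il}\ip{e_l}{w}\Big)f_i,\\
G^{\mathsf T}v-\Gamma_j^{\mathsf T}v&=\sum_{i\le j}\ip{f_i}{v}\Big(h_i-\sum_{l\le j}D_{il}e_l\Big).
\end{align*}
By (G2), with the stated probability the matrices $(h_1,\dots,h_T)$, $D$ and $(g_1,\dots,g_T)$ have operator norms at most $\sqrt p+\theta\Theta/2$, $\theta\Theta/2$ and $2\sqrt N$, respectively.
\end{proof}

\begin{proposition}\label{ideal}
Under the hypotheses of Proposition~\ref{alg}, an ideal round returns a point within $\eta\rho/2$ of $x^\star$ with probability at least $1-e^{-c_1k}$. The constant $c_1\in(0,1)$ does not depend on $\eta$.
\end{proposition}

\begin{proof}
\emph{Probes along a branch.} Fix a branch and a step $j$. Call this step \emph{well aimed} if
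\[
\tau/2\le|w_j|\le\tau\qquad\text{and}\qquad|Gw_j-\Gamma_jw_j-b|\le\beta\Theta\rho_0 .
\]
Fix a $(\rho_0/N)$-net of the shell $\{w\in\R^j:\tau/2\le|w|\le\tau\}$, consisting of $n^{O(T)}$ points of the shell. Apply Proposition~\ref{probe} and Markov's inequality to each of these points. Outside an event of probability $n^{O(T)}e^{-c_0k/2}$, the matrix $\Gamma_j$ then has the following property: for every net point $w$, a probe at $X^\star+\Gamma_jw$ violates \eqref{good} with conditional probability at most $e^{-c_0k/2}$.

Suppose that $\Gamma_j$ has this property, that its norm is at most $2\sqrt N$, and that the step is well aimed. Let $w'$ be the net point nearest to $w_j$. The actual probe is made at $X^\star+\Gamma_jw'+B$, where
\[
|B|\le\beta\Theta\rho_0+2\rho_0/\sqrt N\le2\beta\Theta\tau .
\]
Both $w'$ and $B$ are determined before the probe, and adding $B$ has the same effect as shifting $W''$ by $B/(\theta\tau)$. By (G4), the conditional probability that $v_j$ violates \eqref{good} for $\Gamma_j$ and $w'$ is at most
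\[
e^{2\beta^2k/\theta^2}\,e^{-c_0k/4}=e^{-c_0k/8}.
\]
Now take a union bound over all branches and steps. Outside an event of probability $n^{O(T)}e^{-ck}$, every well aimed step satisfies \eqref{good}, the bounds of Proposition~\ref{cond} hold on every branch, \eqref{sing} holds, and $|w_1|\le\rho$. We assume all of this from now on.

\emph{A contracting branch.} Consider a node with $\rho_0\le|w_j|\le\rho$. By \eqref{c1}, the vector $Gw_j-\Gamma_jw_j$ lies in $U_{j-1}$ and has norm at most $\Theta\rho$. So some choice of $\tau$ and $b$ is well aimed. For this choice,
\[
\Gamma_j^{\mathsf T}v_j=\sigma\frac{w'}{|w'|}+\xi,\qquad(1-3\theta)\Theta\le\sigma\le2\sqrt N,\qquad|\xi|\le\theta\Theta .
\]
The number $|w'|/\sigma$ lies in $[\rho_0/(4\sqrt N),\,2\rho/\Theta]$. Hence one of the step sizes satisfies $1-\theta\le\alpha\sigma/|w'|\le1$. For this $\alpha$, write
\[
w_{j+1}=(w_j-w')+\Big(1-\frac{\alpha\sigma}{|w'|}\Big)w'-\alpha\xi-\alpha\big(G^{\mathsf T}v_j-\Gamma_j^{\mathsf T}v_j\big).
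\]
Using $|w_j-w'|\le\theta|w_j|$ and \eqref{c2}, we obtain
\[
\frac{|w_{j+1}|}{|w_j|}\le\theta+(1+\theta)\Big(\theta+\frac{1-\epsilon/4+2\theta}{1-3\theta}\Big)\le1-\frac\epsilon4+10\theta\le1-\frac\epsilon8 .
\]
By the choice of $T$, some node of the tree is within $\rho_0$ of $x^\star$.

\emph{Validation.} The tree is independent of the reserved equations. Hence, except with probability $O(n)e^{-ck}$, the residual vector at every node $x$ has norm within a factor of two of $\sqrt{p-d}\,|G(x-x^\star)|$. By \eqref{sing}, the selected node is within $4\cdot(24/\epsilon)\rho_0\le\eta\rho/2$ of $x^\star$.

The total probability of failure is $n^{O(T)}e^{-ck}$. Since $k\ge\sqrt n$, this is at most $e^{-ck/2}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{alg}]
Take $\eta=\sqrt{c_1}/4$. The values of $\rho$ used by the algorithm are deterministic. Consider a round whose input satisfies $|\hat x-x^\star|\le\eta\rho$. The input may depend arbitrarily on the equations and on earlier randomness, but it is independent of $\zeta$. The round coincides with an ideal round in which $\zeta$ is shifted by $2\sqrt p\,(\hat x-x^\star)/\rho$, a vector of squared norm at most $4\eta^2k$. By (G4) and Proposition~\ref{ideal}, the probability that the input satisfies this bound and the round fails is at most
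\[
e^{2\eta^2k}\,e^{-c_1k/4}=e^{-c_1k/8}.
\]
If \eqref{sing} holds and the first $m$ rounds succeed, then $|A(\hat x)-X^\star|\le24\cdot2^{-m}|\lambda^\star|/\epsilon$. A union bound over the rounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\gamma^2=\epsilon/8$ and $\Theta=(1-2\gamma^2)\sqrt\kappa$. For $g\in[\gamma/\sqrt2,2\gamma]$, put $K=\sqrt{1+g^2}\le1+2\gamma^2$. Then $K-1=g^2/(K+1)\ge(1-\gamma^2)g^2/2$. In the Hermitian case, \eqref{hyp} now follows from \eqref{gH}.

In the real case, $\kappa=(\kappa_\Her+n)/2$. So \eqref{gH} and \eqref{gS} give
\[
\frac{\psi_\Sym(Kr)-\psi_\Sym(r)}r\ge\sqrt{\kappa_\Her/2}\,(K-1)-0.3\sqrt n\,(K+1)\ge\sqrt\kappa\,(K-1)-4\sqrt n .
\]
The hypothesis $\kappa\ge2^{20}\epsilon^{-4}n$ says that $4\sqrt n\le\gamma^4\sqrt\kappa/4$, and this is at most $\gamma^2\sqrt\kappa\,g^2/2$. So \eqref{hyp} holds again.

In both cases $d\le(1-\epsilon)\kappa\le(1-\epsilon/2)\Theta^2$, and $\sqrt n\le\Theta^2\le N$ for $n\ge4$. Proposition~\ref{alg} applies with $\epsilon/2$ in place of $\epsilon$.
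\end{proof}

\section{Exactness of the Second Semidefinite Relaxation}\label{secB}

In this section $\M=\Sym^n$. The letters $C$ and $c'$ denote positive absolute constants that may change from line to line.

\subsection{From Feasible Points to Random Matrices}

The spectral projections $Z_1,\dots,Z_q\in\Sym^n$ of any solution of the IEP satisfy the affine equations
\begin{equation}\label{aff}
\sum_jZ_j=I,\qquad\Tr(Z_j)=m_j,\qquad\sum_j\lambda_jZ_j\in\eig,
\end{equation}
and the quadratic equations $Z_iZ_j=\delta_{ij}Z_i$. The relaxation $\mathcal R_2^+$ of \cite{CSC} introduces a positive semidefinite matrix $\mathfrak W$, whose entries stand for products of two entries of the $Z_j$. It imposes \eqref{aff} and $Z_j\succeq0$. It also imposes the quadratic equations, and the products of \eqref{aff} with each variable, after replacing every quadratic monomial by the corresponding entry of $\mathfrak W$. The tuple of spectral projections of $X^\star$ is feasible.

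\begin{proposition}\label{random}
Every element of $\mathcal R_2^+(\Lambda,\eig)$ is the mean of a square-integrable random tuple $(\bZ_1,\dots,\bZ_q)$ of symmetric matrices that satisfies \eqref{aff} almost surely and has $\E\,\bZ_i\bZ_j=\delta_{ij}\E\,\bZ_i$.
\end{proposition}

\begin{proof}
Regard the element as a vector $z$, and let $o$ represent the linear form $\Tr(Z_1)/m_1$. The constraints give $\ip oz=1$ and $\mathfrak Wo=z$. By Cauchy--Schwarz, $\ip yz^2\le\ip{y}{\mathfrak Wy}$ for every $y$. Hence there is a Gaussian vector $\bZ$ with mean $z$ and second moment matrix $\mathfrak W$. The quadratic equations hold in expectation. If $\phi=0$ is one of the affine equations, then $\E\phi(\bZ)=0$ and $\E[\phi(\bZ)\bZ]=0$. Thus $\E\phi(\bZ)^2=0$.
\end{proof}

The conditions in Proposition~\ref{random} and the law of $L$ are preserved by orthogonal conjugation, scaling, and translation of the problem by multiples of $I$. We may therefore assume that $X^\star=\mathrm{diag}(x_1,\dots,x_n)$, with $\sum_ax_a=0$ and $\sum_ax_a^2=n$. Then $s=1$ and $|x_a|\le\sqrt n$. For a random tuple as above, define
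\[
\Delta=\sum_j\lambda_j\bZ_j-X^\star\in L,\qquad\sigma^2=\E|\Delta|^2,\qquad P_{aj}=\E(\bZ_j)_{aa}.
\]
The numbers $P_{aj}$ are nonnegative, with $\sum_jP_{aj}=1$ and $\sum_aP_{aj}=m_j$. So $P$ is a transport plan from the spectrum to itself. For an interval $J$, let $\bZ_J$ and $P_{aJ}$ denote the sums over all $j$ with $\lambda_j\in J$. The quadratic equations give
\begin{align}
\sum_b\E(\bZ_J)_{ab}^2&=P_{aJ},\label{i1}\\
\sum_b\E\big[(\bZ_j)_{ab}\Delta_{ab}\big]&=(\lambda_j-x_a)P_{aj},\label{i2}\\
\sigma^2=-2\ip{X^\star}{\E\Delta}&=\sum_{a,j}(\lambda_j-x_a)^2P_{aj}.\label{i3}
\end{align}
Indeed, \eqref{i1} is the diagonal of $\E\bZ_J^2=\E\bZ_J$, and \eqref{i2} is the diagonal of $\E[\bZ_j(X^\star+\Delta)]=\lambda_j\E\bZ_j$. Identity \eqref{i3} follows from $\E|X^\star+\Delta|^2=\sum_jm_j\lambda_j^2=|X^\star|^2$ and the marginals of $P$.

\subsection{A Multiscale Bound on the Transport Cost}

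Identity \eqref{i2} is the one underlying the Davis--Kahan theorem \cite{DK}. We apply it at all scales simultaneously. Put
\[
h_0=\frac1{2\chi n},\qquad\mathcal H=\{2^ih_0:\ i=0,1,2,\dots\}\cap(0,4\sqrt n\,].
\]
There are at most $C\log n$ scales in $\mathcal H$. The next result is deterministic.

\begin{proposition}\label{transport}
Suppose that, for some $\omega>0$, every $X\in L$ satisfies
\begin{equation}\label{band}
\sum_{|x_a-x_b|\le5h}X_{ab}^2\le\omega h\,|X|^2\qquad\text{for all }h\in\mathcal H .
\end{equation}
Then
\[
\sum_{|\lambda_j-x_a|\ge h_0}|\lambda_j-x_a|\,P_{aj}\le C\omega\sigma^2\log^3n .
\]
\end{proposition}

\begin{proof}
For $h\in\mathcal H$, partition $\R$ into intervals of length $h/2$, and let $J$ range over those that contain an eigenvalue. Define
\[
I(J)=\{a:\ h/2\le\mathrm{dist}(x_a,J)<2h\},\qquad
M_h=\sum_J\sum_{a\in I(J)}\sum_{\lambda_j\in J}|\lambda_j-x_a|\,P_{aj},
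\]
and let $M=\max_{h\in\mathcal H}M_h$. Every pair $(a,j)$ with $h\le|\lambda_j-x_a|<2h$ is counted in $M_h$. So the sum in the statement is at most $CM\log n$. Summing a geometric series also gives
\begin{equation}\label{tail}
\sum_{|\lambda_j-x_a|\ge h}P_{aj}\le\frac{2M}h\qquad(h\in\mathcal H).
\end{equation}

Fix $h$. For $a\in I(J)$, the sign of $\lambda_j-x_a$ is the same for all $\lambda_j\in J$. Hence \eqref{i2} gives
\[
M_h\le\sum_J\sum_{a\in I(J)}\sum_b\E\big|(\bZ_J)_{ab}\Delta_{ab}\big| .
\]
Divide the triples $(J,a,b)$ into groups. The near group has $\mathrm{dist}(x_b,J)<h$, and we assign it the scale $h'=h$. For each $h'\in\mathcal H$ with $h'\ge h$, there is also a far group with $h'\le\mathrm{dist}(x_b,J)<2h'$. We claim that the sums over any one group satisfy
\begin{equation}\label{groups}
\sum\E(\bZ_J)_{ab}^2\le\frac{2M}{h'},\qquad\qquad\sum\E\Delta_{ab}^2\le10\,\omega h'\sigma^2 .
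\end{equation}

For the first bound in the near group, sum over $b$ using \eqref{i1}. The result is at most $\sum_J\sum_{a\in I(J)}P_{aJ}\le2M_h/h$. In a far group, use the symmetry of $\bZ_J$ to sum over $a$ instead. The result is at most $\sum_J\sum_{\mathrm{dist}(x_b,J)\ge h'}P_{bJ}$, and \eqref{tail} applies.

For the second bound, every triple in the group has $|x_a-x_b|\le2h+h/2+2h'\le5h'$. Each index $a$ belongs to $I(J)$ for at most ten intervals $J$. So \eqref{band} applies, and \eqref{groups} is proved.

By Cauchy--Schwarz, each group contributes at most $\sqrt{20\omega\sigma^2M}$, whatever its scale. There are at most $C\log n$ groups. Maximizing over $h$ gives $M\le C\log n\,\sqrt{\omega\sigma^2M}$, that is, $M\le C\omega\sigma^2\log^2n$.
\end{proof}

Cut the ordered spectrum at every gap of length at least $h_0$, and call the pieces \emph{clusters}. Let $\Pi_1,\dots,\Pi_R$ be the corresponding spectral projections of $X^\star$.

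\begin{proposition}\label{traces}
Under \eqref{band}, we have $\sum_{i=1}^R|\ip{\Pi_i}{\E\Delta}|\le C\omega\sigma^2\log^3n$.
\end{proposition}

\begin{proof}
Let $f:\R\to[-1,1]$ equal the sign of $\ip{\Pi_i}{\E\Delta}$ on the convex hull of cluster $i$, and zero elsewhere. Put $\Phi(x)=\int_0^xf$. The marginals of $P$ give $\sum_{a,j}P_{aj}(\Phi(\lambda_j)-\Phi(x_a))=0$. Therefore
\[
\sum_i|\ip{\Pi_i}{\E\Delta}|=\sum_af(x_a)\,\E\Delta_{aa}
=\sum_{a,j}P_{aj}\big[f(x_a)(\lambda_j-x_a)-\Phi(\lambda_j)+\Phi(x_a)\big].
\]
The bracket vanishes when $x_a$ and $\lambda_j$ lie in the same cluster. Otherwise $|\lambda_j-x_a|\ge h_0$, and the bracket is at most $2|\lambda_j-x_a|$. Now apply Proposition~\ref{transport}.
\end{proof}

\subsection{Random Affine Spaces}

\begin{proof}[Proof of Theorem~\ref{sdp}]
We may assume that $n$ is large. We first record two consequences of the definition of $\chi$. Partition $\R$ into bins of length $1/n$, and let $n_i$ be the number of eigenvalues in bin $i$. Then $\sum_in_i=n$ and $\sum_in_i^2\le\chi n$.

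Let $\nu(h)$ be the number of pairs $(a,b)$ with $|x_a-x_b|\le5h$. For $h\ge h_0$,
\[
n\le\nu(h)\le\sum_{|i-i'|\le5hn+1}n_in_{i'}\le(10hn+3)\chi n\le16\chi^2n^2h .
\]
Next, at least $n/\chi$ bins are occupied, by Cauchy--Schwarz. The convex hulls of the clusters have total length at most $nh_0$, so they meet at most $n^2h_0+2R$ bins. As $n^2h_0=n/(2\chi)$, this gives $R\ge n/(4\chi)$.

Represent $L$ as the range of a Gaussian matrix $G:\R^d\to\Sym^n$. If $c$ is small, then $d\le R/100$. With probability at least $1-Ce^{-d_0/2}$, the following bounds hold for all $w\in\R^d$ and $h\in\mathcal H$:
\begin{align}
|Gw|&\ge c'n|w|,&\sum_{|x_a-x_b|\le5h}(Gw)_{ab}^2&\le C\nu(h)|w|^2,\label{r1}\\
|\ip{X^\star}{Gw}|&\le2\sqrt{d_0n}\,|w|,&\sum_{i=1}^R|\ip{\Pi_i}{Gw}|&\ge\tfrac12R\,|w| .\label{r2}
\end{align}
The first three follow from (G2), applied to $G$, to its projection onto a coordinate subspace of dimension at most $\nu(h)$, and to $G^{\mathsf T}X^\star/\sqrt n$. The last follows from (G3), since the matrices $\Pi_i/|\Pi_i|$ are orthonormal and $|\Pi_i|\ge1$. The failure probabilities are at most $Ce^{-c'n}\log n$ for \eqref{r1}, and $2e^{-d_0/2}+e^{-c'R}$ for \eqref{r2}.

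By \eqref{r1}, condition \eqref{band} holds with $\omega=C\chi^2$. Take any element of $\mathcal R_2^+$, represent it as in Proposition~\ref{random}, and write $\E\Delta=Gw$. Proposition~\ref{traces}, \eqref{i3} and \eqref{r2} give
\[
\frac{n}{8\chi}|w|\le C\chi^2\sigma^2\log^3n\le C\chi^2\sqrt{d_0n}\,|w|\log^3n=C\sqrt c\;\frac n\chi\,|w| .
\]
If $c$ is small, this forces $w=0$. By \eqref{i3}, we then have $P_{aj}=0$ whenever $x_a\ne\lambda_j$. Each positive semidefinite matrix $\E\bZ_j$ is therefore supported on the $\lambda_j$-eigenspace of $X^\star$. These matrices sum to $I$, so they are the spectral projections of $X^\star$.
\end{proof}

\section{Illustrations}

We specialize the theorems to three families of spectra. The affine space is random in each case.

\paragraph{Equally spaced eigenvalues}
For the spectrum $\{1,2,\dots,n\}$ we have $\kappa=n$ and $\chi=1$. In $\Sym^n$, the relaxation $\mathcal R_1$ stops at $d\approx\log n$, while $\mathcal R_2^+$ is exact with high probability for $d\le cn/\log^6n$. In $\Her^n$, Theorem~\ref{main} applies for $d\le(1-\epsilon)n$.

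\paragraph{Sturm--Liouville growth}
For the spectrum $\{1,4,\dots,n^2\}$ we have $s\le n^2$, and there are $O(n\log n)$ pairs with $|a^2-b^2|\le n$. Hence $\chi=O(\log n)$, and Theorem~\ref{sdp} applies for $d$ up to a constant multiple of $n/\log^{12}n$. The Hermitian threshold is again $n$.

\paragraph{Repeated eigenvalues}
If every eigenvalue has multiplicity $m$, then $\kappa=n(m+1)/2$ in $\Sym^n$. Once $m\ge2^{21}\epsilon^{-4}$, Theorem~\ref{main} recovers a real symmetric matrix for $d\le(1-\epsilon)n(m+1)/2$, wherever the eigenvalues are located.

\section{Conclusions}

For random Hermitian IEPs, the threshold for efficient recovery agrees to leading order with the threshold for uniqueness, whatever the spectrum. For real symmetric IEPs with polylogarithmic crowding, one semidefinite program of polynomial size comes within logarithmic factors of that threshold.

Three questions remain. First, we do not obtain the sharp threshold for real symmetric matrices with distinct eigenvalues. The convexity in Proposition~\ref{growth} is false in that setting. For $n=2$ and eigenvalue gap $a$, one has $\psi_\Sym(\sqrt t)^2=2t-t^2/(2a^2)+O(t^3)$. Second, our algorithm needs a fixed fraction of slack, so it does not reach the classical square problem $d=n$. Third, we do not know how much of the factor $(\chi\log n)^6$ in Theorem~\ref{sdp} is necessary, or whether a higher fixed level of the hierarchy removes it.

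\end{document}
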